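# A Complexity Dichotomy for the Volume of SMT(LRA) Formulas over Finite Constraint Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the volume of the solution space of satisfiability modulo theories (SMT) formulas over linear real arithmetic (LRA). Fix a finite language of relations, each an arbitrary Boolean combination of linear inequalities with rational coefficients. A formula is a conjunction of constraints from the language, with rational bounds on each variable given in the input. We classify every such language. Call a language decomposable if all its solution spaces are built, by products and coordinatewise disjoint unions, from sets that become convex when the gaps in their coordinate projections are closed. For a decomposable language, the volume has a fully polynomial randomized approximation scheme. For every other language, estimating the volume is at least as hard as approximately counting independent sets in bipartite graphs (#BIS). The criterion is decidable. We also show that exact computation takes polynomial time if the language is decomposable and consists of finite unions of boxes, and is #P-hard otherwise.

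*Keywords:* SMT, Volume, Approximate Counting, Dichotomy, Convex Polytope

## 1. Introduction

An SMT(LRA) formula combines linear inequalities by Boolean connectives. Deciding satisfiability tells us whether its solution space is empty. Quantitative program analysis and probabilistic inference need the volume of that space.

This problem contains two classical ones. The volume of a convex polytope is #P-hard to compute [10], but it has a fully polynomial randomized approximation scheme (FPRAS) [11]. Propositional model counting is NP-hard even to approximate, and its tractable constraint languages are very restricted [13].

Ma, Liu and Zhang [19] compute the volume of a formula by listing polytopes that partition its solution space. Ge, Ma, Zhang and Zhang [16] estimate each polytope by the Multiphase Monte-Carlo method with coordinate hit-and-run. They also observe that constraints from program analysis involve few variables, and they divide them into independent groups. The list of polytopes can still be exponentially long. Their work thus raises a basic question: for which kinds of constraints can the volume of the whole formula be estimated in polynomial time?

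In this paper, we answer the question for every finite language $\Gamma$ of relations, under the standard assumption that #BIS has no FPRAS. The bounds on the variables are part of the input. We do not assume that $\Gamma$ contains order, addition or any other particular relation.

Three operations reduce a volume to simpler ones. We can multiply over independent groups of variables. We can add over cases in which every variable has disjoint ranges. We can also delete an unused interval from the range of a variable and push the two sides together. We call $\Gamma$ *decomposable* if these operations reduce every solution space to convex polytopes. Our results are the following.

- If $\Gamma$ is decomposable, the volume has an FPRAS. A formula with $n$ variables reduces in deterministic polynomial time to polytopes of total dimension $O(n)$. If $\Gamma$ is not decomposable, estimating the volume is #BIS-hard. It is decidable which case holds (Theorem 3).
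- Exact computation takes polynomial time if $\Gamma$ is decomposable and all its relations are finite unions of boxes. Otherwise it is #P-hard (Theorem 4).

The tractable class goes beyond convexity. For example, conjunctions of constraints $1<|x|<y$ have an FPRAS, although their solution spaces can have exponentially many connected components. Conjunctions of constraints $0<y<|x|$ are #BIS-hard.

The main difficulty is the hardness proof. Equality has volume zero, so variables cannot be copied, and intervals are the only unary constraints we are given. We use intervals to concentrate a variable near two points, with any prescribed odds. Unless the problem is #BIS-hard, every gadget must then treat these points either proportionally or disjointly. We derive the global shape of the solution space from this restriction. The communicating classes of coordinate hit-and-run turn out to be convex after closing gaps, and they must be arranged in sums and products.

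Section 2 gives the definitions, and Section 3 discusses related works. Section 4 constructs the gadgets, which Section 5 uses to prove hardness. Section 6 presents the algorithm. Section 7 assembles the classification and gives examples, and Section 8 concludes.

## 2. Preliminaries

This section defines the problem and the tractable class.

### 2.1. SMT(LRA) Formulas over a Language

**Definition 1.** A **relation** of arity $k$ is a subset of $\mathbb R^k$ defined by a Boolean combination of linear inequalities with rational coefficients. A **language** is a finite set of relations.

**Definition 2.** A **$\Gamma$-formula** $\phi$ is a conjunction of bounds $l_i<x_i<u_i$, one pair for each variable, and constraints $R(x_{i_1},\dots,x_{i_k})$ with $R\in\Gamma$. The bounds are rational numbers written in binary. The problem $\mathrm{Vol}(\Gamma)$ asks for the volume of the **solution space** $Sol(\phi)$.

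A Boolean variable can be represented by the sign of a real variable in $(-1,1)$.

We add to the given language all relations obtained by identifying arguments, and from then on require the variables of each constraint to be distinct. This does not change the problem. After this step, *we identify sets that differ by a null set*. Two sets *meet* if their intersection has positive measure. Every relation is then a finite disjoint union of open convex polyhedra, called its *pieces*. For a set $J$ of coordinates, $pr_JS$ is the union of the projections of the pieces of $S$. A *box* is a product of intervals.

An FPRAS returns the answer within a factor $e^{\pm\epsilon}$ with probability at least $3/4$, in time polynomial in the input size and $1/\epsilon$. The problem #BIS asks for the number of independent sets of a bipartite graph. A problem is *#BIS-hard* if #BIS has an approximation-preserving reduction to it [12]. No FPRAS for #BIS is known; see [18] for a recent subexponential algorithm.

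We use three published results. The volume of a polytope given by rational inequalities has an FPRAS [11]. Solving #BIS exactly is #P-hard [20]. Counting the linear extensions of a poset of height two is #P-hard [9].

### 2.2. Components of a Relation

Let $S$ have arity at least two, and let $\mathcal J$ be a family of nonempty sets of coordinates with empty intersection. Join two pieces of $S$ if their $J$-projections meet for some $J\in\mathcal J$. The unions of the connected components of this graph are the *$\mathcal J$-components* of $S$.

**Lemma 1.** *Let $Z\subseteq S$ be measurable. Suppose that, for each $J\in\mathcal J$, whether $x\in S$ belongs to $Z$ depends only on $x_J$. Then $Z$ is a union of $\mathcal J$-components.*

*Proof.* Every coordinate is missing from some $J$. So on a box inside $S$, the indicator of $Z$ is independent of every coordinate, and is constant. It is therefore constant on each piece, with the same value on joined pieces. □

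In particular, the components do not depend on the choice of pieces. We use three families $\mathcal J$.

- The singletons give the **summands** of $S$. We call $S$ **linked** if it has one summand.
- The set $\{x\}$ and its complement give the **$x$-blocks**.
- The complements of singletons give the **classes**. These are the communicating classes of a walk that changes one coordinate at a time.

Each class lies in an $x$-block, and each $x$-block lies in a summand.

### 2.3. Decomposable Relations

For a unary relation $U$, put $\gamma_U(x)=\int_0^x 1_U$. This map closes the gaps of $U$ and sends $U$ onto an interval, preserving measure.

**Definition 3.** A relation $S$ is **gap-convex** if its image under $(\gamma_{pr_1S},\dots,\gamma_{pr_kS})$ is convex. It is a **product** if $S=S'\times S''$ for a partition of the coordinates into two nonempty sets. It is a **sum** if it has arity at least two and $S=S'\cup S''$, where $S',S''$ are nonempty and $pr_iS'\cap pr_iS''=\emptyset$ for every $i$.

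**Definition 4.** A relation is **decomposable** if it can be built from gap-convex relations by sums and products. A language $\Gamma$ is **decomposable** if $Sol(\phi)$ is decomposable for every $\Gamma$-formula $\phi$.

The following facts follow from the definitions and induction. Unary and empty relations are gap-convex. Projections and products preserve gap-convexity. Projections and summands of a decomposable relation are decomposable. A nonempty relation of arity at least two is a sum exactly when it is not linked. If it is a product, it is linked, and if it is gap-convex, it has one class. Hence:

(D1) A linked decomposable relation is gap-convex or a product.

(D2) A decomposable relation with one class is gap-convex.

## 3. Related Works

### 3.1. Volume Approximation beyond Convex Bodies

Explicitly listed unions of convex bodies have an FPRAS [4]. This approach has been developed for weighted model integration and for SMT formulas [1, 21, 2]. There are also samplers for star-shaped bodies [6] and for sets satisfying isoperimetric and growth conditions [22]. Chistikov et al. [8] handle general formulas using calls to an SMT solver. Zeng et al. [23] study exact integration under restrictions on the constraint graph. We leave that graph unrestricted and classify the relations.

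### 3.2. Classification of Constraint Languages

Over the reals, Bodirsky, Jonsson and von Oertzen [3] classify the *decision* problem for semilinear languages that contain $x+y=z$, $\le$ and $\{1\}$. Their criterion is essential convexity. Exact counting of the orders that satisfy temporal constraints is classified in [24].

The closest results on approximation concern finite domains. They are the Boolean trichotomy of Dyer, Goldberg and Jerrum [13], and the classifications with arbitrary unary weights by Bulatov et al. [5] and Chen et al. [7]. Their tractable cases can be counted exactly, whereas ours include #P-hard problems.

We borrow three ideas from that setting. The condition that two rows be proportional or disjoint is the block-rank-one condition of [14, 7]. Lemma 4 adapts the hardness of ferromagnetic two-spin systems with local fields [17]. Simulating a spin by two balanced phases of a gadget is the method of [15]. In addition, the triangle argument in Lemma 10 is the classical one behind the Tietze–Nakajima theorem on local convexity.

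## 4. Gadgets for Continuous Variables

We call a language **tame** if its volume problem is not #BIS-hard. In this section, we show that the gadgets of a tame language are strongly restricted.

### 4.1. Realizable Functions

A function $F$ is **realizable** if $F(x)=vol\{y:(x,y)\in Sol(\phi)\}$ for some formula $\phi$. The tuple $y$ may be empty. Realizable functions are closed under products, integration of variables and restriction to rational boxes. Each is bounded and has bounded support. It is a polynomial with rational coefficients on each of finitely many rational polyhedra, so its support is a relation.

We regard a *row* $F(w,\cdot)$ as an element of $L^2$. It is continuous in $w$ outside finitely many rational hyperplanes.

For a scalar $x$, we also need one-sided limits. A **site** is an irrational number, or a symbol $c-$ or $c+$ with $c$ rational. Points near $c\pm$ are always taken on the indicated side, and a site *lies in* an interval if all points near it do. At every site $s$ there is a limit row $F(s,\cdot)$, and

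$$\|F(x,\cdot)-F(s,\cdot)\|_1=O(|x-s|)\quad\text{for $x$ near $s$.}\tag{1}$$

For a bounded relation $S(x,w)$, this defines the section $S_s$.

**Lemma 2.** *Let $\Gamma$ be tame.*

1. *Adding the solution space of a $\Gamma$-formula preserves tameness.*
2. *Adding a section $S_{c\pm}$ of a bounded $S\in\Gamma$ preserves tameness.*
3. *Let $C\in\Gamma$ lie in $X\times Y$, where $X,Y$ are bounded unary relations. Apply $(\gamma_X,\gamma_Y)$, reflect either coordinate if desired, and translate the two resulting intervals so that they are disjoint. If $C'$ is the image of $C$, then $\{C'\}$ is tame.*

*Proof.* Part 1 follows by substitution.

For part 2, replace each of the $m$ uses of $S_{c+}$ by $S$, with a fresh variable in $(c,c+\delta)$. The case $c-$ is symmetric. By (1), the new volume divided by $\delta^m$ differs from the old volume by at most $\delta2^p$, where $p$ is polynomial in the input size. A positive volume is at least $2^{-p'}$ for another polynomial $p'$, because the closure of the solution space then contains a full-dimensional simplex whose vertices have polynomial bit length. So an exponentially small $\delta$ lets us recognize volume zero and approximate every other volume.

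For part 3, a formula that uses some variable in both positions of $C'$ has volume zero. In any other formula, pull the bounds back to $X$ or $Y$. This preserves the volume. □

We use parts 1 and 2 freely. In particular, we may fix variables at rational values outside finitely many hyperplanes. We call such values *generic*.

### 4.2. Switches

**Definition 5.** A pair $(s,t)$ of distinct algebraic sites is a **switch** if the following can be done in polynomial time. Given a sufficiently large $N$ in unary and a rational $\lambda\in[2^{-N},2^N]$, construct a formula with a variable $x$ and compute its positive volume, so that under the uniform distribution on its solutions:

1. $x$ is within $1/N$ of $s$ or of $t$, except with probability $2^{-N}$;
2. the probability of being near $t$ is $(1\pm1/N)\lambda$ times that of being near $s$.

**Lemma 3.** *Let $W$ be a realizable function of one variable, and let $c\le c'$ be rational. Suppose $W$ vanishes on $(c,c')$ and is positive on $(c-\eta,c)$ and $(c',c'+\eta)$.*

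1. *There is a switch $(s,t)$ with $s$ in $(c-\eta,c)$, $t$ in $(c',c'+\eta)$ and $W(s),W(t)>0$. We can take $s=c-$ if $W(c-)>0$, and $t=c'+$ if $W(c'+)>0$.*
2. *If $c=c'$ and $W$ is continuous at $c$ with a strict local minimum there, then there is a switch of irrational sites $s<c<t$ within $\eta$ of $c$.*

*Proof.* Shrink $\eta$ so that on each side $W$ is either constant or a polynomial without critical points. We choose bounds $l<x<u$ in three cases.

*Case 1: we are in part 1 and both limits are positive.* Put $\delta=4^{-N}$, $l=c-\delta/W(c-)$ and $u=c'+\lambda\delta/W(c'+)$. The two sides have masses $\delta$ and $\lambda\delta$, up to factors $1+O(2^{-N})$.

*Case 2: both limits are zero, or we are in part 2.* Here $W$ increases strictly away from $[c,c']$. Choose an irrational algebraic $h$ slightly above the common limit, and let $s<c\le c'<t$ solve $W=h$. Both are irrational. Take $M=N^3$ copies of the formula for $W$, sharing only $x$, and a rational $l\in(s-N^{-2},s)$. Since $W'(s)<0<W'(t)$,

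$$\int_l^cW^M=h^M2^{\pm O(N)},\qquad \int_{s+1/N}^{t-1/N}W^M\le h^M2^{-\Omega(N^2)},\qquad \int_t^{t+1/N}W^M\ge h^M2^{\Omega(N^2)}.\tag{2}$$

Hence the equation $\int_{c'}^uW^M=\lambda\int_l^cW^M$ has a solution $u$ within $1/N$ of $t$, and the mass away from $s$ and $t$ is small enough. The integrals are explicit polynomials in their endpoints. Bisection finds a suitable rational $u$ in polynomial time.

*Case 3: exactly one limit is zero, say $W(c-)$.* Choose a small irrational algebraic $h<W(c'+)$, define $s$ and $l$ as in Case 2, and put $t=c'+$. Then (2) holds with the middle integral extended to $c'$. We find $u\in(c',c'+1/N)$ in the same way. □

The estimates (2) remain true if the density is multiplied by a factor between $1$ and a polynomial in $N$. We use this in Lemma 6.

**Definition 6.** A pair of sites $(s,t)$ is **rigid** if, for every realizable $F(x,v)$, the rows $F(s,\cdot)$ and $F(t,\cdot)$ are orthogonal or linearly dependent.

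**Lemma 4.** *In a tame language, every switch is rigid.*

*Proof.* Suppose $F$ violates rigidity at a switch $(s_0,s_1)$. The kernel $K(x,x')=\langle F(x,\cdot),F(x',\cdot)\rangle$ is realizable. Put $H_{\sigma\tau}=\langle F(s_\sigma,\cdot),F(s_\tau,\cdot)\rangle$. These are positive algebraic constants, and $\rho=H_{01}^2/(H_{00}H_{11})<1$. With $\alpha=H_{11}/H_{01}$ and $\beta=H_{01}/H_{00}$, we have

$$H_{\sigma\tau}=H_{00}\,\alpha^\sigma\beta^\tau\rho^{\sigma(1-\tau)}.$$

Let $(V_1,V_2,E)$ be a bipartite graph with $n$ vertices. Choose $r=O(n+\log(1/\epsilon))$ with $2^n\rho^r<\epsilon/10$, and let $N$ be a large constant times $(n+r|E|)/\epsilon$. Give each vertex $v$ a switch formula with variable $x_v$. Its parameter $\lambda_v$ approximates, within a factor $1\pm1/N$, the number $\alpha^{-r\deg v}$ if $v\in V_1$ and $\beta^{-r\deg v}$ if $v\in V_2$. Attach $r$ copies of $K(x_u,x_v)$ to every edge $uv$, where $u\in V_1$.

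Divide the volume of this formula by the known volumes of the switch formulas. The result is the expectation of $\prod_{uv\in E}K(x_u,x_v)^r$ for independent $x_v$. If all variables are near their sites, then by (1) each factor $K$ is within $1+O(1/N)$ of an entry of $H$. The remaining event has probability at most $n2^{-N}$, and its relative contribution is at most $n2^{-N}2^{O(r|E|)}$. So, within a factor $1\pm\epsilon/10$, the expectation is

$$\frac{H_{00}^{r|E|}}{\prod_v(1+\lambda_v)}\sum_{\sigma\in\{0,1\}^n}\rho^{\,r\,|\{uv\in E\,:\,\sigma_u=1,\ \sigma_v=0\}|}.\tag{3}$$

The terms with exponent zero correspond to the independent sets $\{u\in V_1:\sigma_u=1\}\cup\{v\in V_2:\sigma_v=0\}$. The other terms add up to less than $\epsilon/10$. This is an approximation-preserving reduction from #BIS, a contradiction. □

### 4.3. Consequences of Rigidity

The first consequence strengthens rigidity inside a block.

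**Lemma 5.** *Let $S(x,w)$ be a bounded relation of the language, and let $(s,t)$ be rigid. If $S_s$ and $S_t$ meet the $w$-projection of the same $x$-block, then $S_s=S_t$.*

*Proof.* Define an operator on $L^2$ by $(Af)(x)=\int1_S(x,w)f(w)\,dw$. The function with rows $(A^*A)^m1_{S_x}$ is realizable. The supports of its rows at $s$ and $t$ increase with $m$. By Lemma 1, each exhausts the $w$-projection of the block. For large $m$ the two rows are not orthogonal, so they are proportional.

Thus $(A^*A)^mf=0$ for some $f=1_{S_s}-\lambda1_{S_t}$. Since $A^*A$ is self-adjoint, $A^*Af=0$, and so $Af=0$. Letting $x$ tend to $s$ and to $t$ shows that $f$ is orthogonal to both $1_{S_s}$ and $1_{S_t}$. Hence $f=0$. □

The next lemma rules out a bend in the nonconvex direction.

**Lemma 6.** *Let $C\subseteq X\times Y$, where $X,Y$ are disjoint bounded intervals. Suppose the sections $C_y\subseteq X$ are nonempty and strictly decrease under inclusion as $y$ increases. Suppose that, for a rational interval $I\subseteq X$, the function $g(y)=vol(C_y\cap I)$ is positive and continuous at $y_0\in Y$, with $g'(y_0-)<g'(y_0+)$. Then $\{C\}$ is not tame.*

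*Proof.* Let $a$ be the left end of $Y$. Since $g'(y_0+)\le0$, there are positive integers $p,q$ with

$$-\frac{g'(y_0+)}{g(y_0)}<\frac{p}{q(y_0-a)}<-\frac{g'(y_0-)}{g(y_0)}.$$

Then $W(y)=(y-a)^pg(y)^q$ has a strict local minimum at $y_0$. The factor $g^q$ is realizable. We obtain the other factor by letting $y$ stand for the maximum of several variables.

Replace a variable $y\in(l,u)\subseteq Y$ by one variable in $(l,u)$ and $pM$ variables in $(a,u)$. Impose each constraint $C(x,y)$ on all of them. Since the sections are nested, this is the same as imposing it on their maximum. The maximum has density

$$\frac{d}{dy}\left[(y-l)(y-a)^{pM}\right]=(y-a)^{pM}\left(1+pM\,\frac{y-l}{y-a}\right)$$

on $(l,u)$. After attaching $qM$ copies of $g$, its density is an explicit piecewise polynomial, equal to $W^M$ times a factor in $[1,1+pM]$.

Case 2 of Lemma 3 therefore gives a switch $s<y_0<t$ for the maximum. The reduction of Lemma 4 with $F=1_C$ uses the switch variable only in constraints $C(x,y)$, so it applies to the maximum. As $\emptyset\ne C_t\subsetneq C_s$, it proves #BIS-hardness. □

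For the third consequence, we need to spread a function over a component. Let $T$ be realizable, and let $f\ge0$ be supported in $\operatorname{supp}T$. A *$J$-move* replaces $f$ by

$$w\mapsto T(w)\int f(w_J,w')\,dw'.$$

This preserves realizability, also when $f$ has extra arguments. If we apply the moves for $J\in\mathcal J$ cyclically, the supports increase. By Lemma 1, they exhaust the $\mathcal J$-components of $\operatorname{supp}T$ that meet $\operatorname{supp}f$.

**Lemma 7.** *In a tame language, let $T(w)$ and $F(w,v)$ be realizable, where $w$ has at least two coordinates. For each summand $T_a$ of $\operatorname{supp}T$, let $N_a$ be the support of $\int_{T_a}F(w,\cdot)\,dw$. If $a\neq b$ and $N_a$ meets $N_b$, then almost all rows $F(w,\cdot)$ with $w\in T_a\cup T_b$ are multiples of one function.*

*Consequently, irrational sites $s\in pr_iT_a$ and $t\in pr_iT_b$ with $a\ne b$ form a rigid pair.*

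*Proof.* **Step 1: finding a switch.** Choose a rational box $V\subseteq N_a\cap N_b$ that is contained in or disjoint from each $N_c$. Write $w=(w_1,w')$, and put

$$W(z)=\int T(z,w')\int_VF(z,w',v)\,dv\,dw'.$$

The support of $W$ meets $pr_1T_c$ exactly when $V\subseteq N_c$. Divide it into finitely many intervals, each inside one $pr_1T_c$, and list them from left to right. It suffices to prove the claim for two different summands that own consecutive intervals, because the common direction of the rows then passes along the list. Rename these summands $T_a$ and $T_b$. Lemmas 3 and 4 give a rigid pair $(s,t)$ with $s$ in $pr_1T_a$, $t$ in $pr_1T_b$ and $W(s),W(t)>0$.

**Step 2: integrating over boxes.** The function $H(z,w)=T(z,w')T(w)$ has a nonzero row at $s$ supported in $T_a$, and a nonzero row at $t$ supported in $T_b$. Apply $m$ rounds of singleton moves to $w$, and call the resulting rows $h_a$ and $h_b$. Their supports exhaust $T_a$ and $T_b$ as $m$ grows. For a box $D$ and $c\in\{a,b\}$, put

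$$G_c(D)=\int_Dh_c(w)F(w,\cdot)\,dw.$$

By rigidity, $G_a(D)$ and $G_b(D)$ are orthogonal or dependent. This holds for rational boxes, and by continuity for all boxes. Fix a box $D^*\supseteq\operatorname{supp}T$, and take $m$ so large that $\psi=G_a(D^*)$ is not orthogonal to $G_b(D^*)$.

We claim that whenever $G_a(D)$ and $G_b(D)$ are not orthogonal, both are multiples of $\psi$. We may assume $D\subseteq D^*$. The sets $pr_iT_a$ and $pr_iT_b$ are disjoint finite unions of intervals. So we can enlarge $D$ to $D^*$ in finitely many steps, each moving one face across an interval that misses one of these two sets. In each step, one of the two functions is unchanged. Their inner product does not decrease, so they remain proportional. Their common direction therefore never changes, which proves the claim.

**Step 3: passing to single rows.** Call $p\in T_a$ *regular* if it lies in a piece of $T_a$, $h_a(p)>0$, and both $h_a$ and the rows of $F$ are continuous near $p$. Define regular points $q\in T_b$ likewise. Note that $p_i\ne q_i$ for all $i$.

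Suppose $p,q$ are regular and their rows are not orthogonal. The claim applies to every box with opposite corners $p'$ and $q$, for $p'$ near $p$. Inclusion–exclusion over $p'$ shows that $G_a(B)$ is a multiple of $\psi$ for every small box $B$ near $p$. Hence $F(p,\cdot)$ is a multiple of $\psi$. By symmetry, so is $F(q,\cdot)$.

Such a pair $(p,q)$ exists by the choice of $m$. Now let $\tilde p\in T_a$ be any regular point with a nonzero row. By the definition of $\psi$ and continuity, that row is not orthogonal to $\psi$, and hence not orthogonal to $F(q,\cdot)$. So it is a multiple of $\psi$. The same holds in $T_b$. The direction of $\psi$ is that of $F(q,\cdot)$, so it does not change when $m$ increases. Letting $m\to\infty$ proves the first assertion.

For the second, let $F(x,v)$ have non-orthogonal rows at $s$ and $t$. Apply the first assertion to $F(w_i,v)1_{D^*}(w)$, and use continuity at $s$ and $t$. □

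## 5. The Solution Spaces of a Tame Language

In this section, $S$ is a bounded relation of arity $k\ge2$ in a tame language. We first determine the shape of its classes, and then their arrangement.

### 5.1. The Shape of a Class

Consider a line parallel to the $x$-axis, with other coordinates $w$. A *hole* is a maximal interval of positive length that lies between two parts of $S$ on this line and misses $S$. Outside finitely many hyperplanes, the ends $\alpha(w)<\beta(w)$ of a hole are locally affine in $w$.

**Lemma 8.** *The ends of a hole are locally constant.*

*Proof.* Otherwise one end depends on some coordinate $y$ of $w$. Fix the remaining coordinates generically. Restrict $y$ to a small interval around a generic $y_0$, and $x$ to an interval slightly larger than the hole. By Lemma 2, we obtain a tame language consisting of

$$C=\{(x,y)\in X\times Y: x<\alpha(y)\ \text{ or }\ x>\beta(y)\}.$$

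After reflections, $\beta$ is strictly increasing.

If $\alpha$ is nonincreasing, the sections $C_y$ strictly decrease. Take $I=(l,\beta(y_0))$ with $l<\alpha(y_0)$. Then $g(y)=\alpha(y)-l+\max\{0,\beta(y_0)-\beta(y)\}$ near $y_0$. This contradicts Lemma 6.

If $\alpha$ is strictly increasing, the indicator of $C_{y_0}$ gives the switch $(\alpha(y_0)-,\beta(y_0)+)$. The sections of $C$ at these sites are $\{y>y_0\}$ and $\{y<y_0\}$. But $C$ has only one $x$-block, contradicting Lemmas 4 and 5. □

**Lemma 9.** *Let $P$ be a class of $S$. For almost every line parallel to the $x$-axis that meets $P$, the holes of the line are disjoint from $pr_xP$.*

*Proof.* By Lemma 8, we may consider a box $O$ of lines with the same hole $(c,c')$, where $(c-\eta,c)\times O\subseteq P$. Suppose $pr_xP$ meets $(c,c')$.

Start from the indicator of $(c-\eta,c)\times O$, and apply moves that change one coordinate, with $T=1_S$. We obtain a realizable function supported in $P$ whose $x$-marginal $W$ does not vanish on $(c,c')$. The function stays bounded below by a positive constant on the starting box, so $W(c-)>0$.

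Let $e<c'$ be the left end of the part of $\operatorname{supp}W$ beyond $c$. Lemma 3, applied to $c\le e$, gives a switch $(c-,t)$ with $t$ in $(c,c')$ and $W(t)>0$. Both $S_{c-}$ and $S_t$ meet $pr_wP$. Lemmas 4 and 5 give $S_t=S_{c-}\supseteq O$. This is impossible, because $t$ lies in the hole. □

**Lemma 10.** *Every class $P$ of $S$ is gap-convex.*

*Proof.* Close the gaps in the projections of $P$, and let $\Omega$ be the interior of the closure of the image. By Lemma 9, almost every axis-parallel line meets $\Omega$ in an interval. Two pieces joined in the definition of a class are therefore connected by a box in $\Omega$. So $\Omega$ is connected. Suppose it is not convex.

**Step 1: finding a reflex corner.** Choose two points of $\Omega$ whose segment leaves $\overline\Omega$. Join them by a polygonal path $v_0,v_1,\dots$ in $\Omega$. Perturb its vertices into general position with respect to the hyperplanes that bound $\Omega$. Let $j$ be the first index with $[v_0,v_j]\not\subseteq\Omega$, and consider the triangle $v_0v_{j-1}v_j$. Its other two sides lie in $\Omega$.

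The part of the triangle outside $\Omega$ is a compact polygonal set that is not contained in $[v_0,v_j]$. Its convex hull thus has a vertex $z$ in the interior of the triangle. Near $z$, this part lies in a sector of angle less than $\pi$. By general position, the bounding hyperplanes through $z$ intersect in a flat of codimension exactly two. Near $z$, the set $\Omega$ is invariant along this flat.

Choose coordinates $x,y$ whose plane is transversal to the flat. Slide $z$ along the flat so that the other coordinates are generic, fix them, and take $z$ as the origin. Near the origin, the section of $\Omega$ is a cone. Let $Q$ be the convex hull of the complement of this cone. It is a sector with angle strictly between $0$ and $\pi$.

**Step 2: the form of the corner.** If both bounding rays of $Q$ pointed strictly to the same side of an axis, lines parallel to that axis would have holes. So, after reflections, the rays have directions $(-a,b)$ and $(c,-d)$, with $a,d\ge0$, $b,c>0$ and $ad<bc$.

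A vertical line with $x>0$, followed upwards, leaves the cone at the second ray and cannot return. A horizontal line with $y>0$ behaves in the same way at the first ray. Hence the cone is exactly the complement of $Q$. Let $C$ be its intersection with a small box $X\times Y$ around the origin.

**Step 3: isolating the corner.** Fix a small generic $y_1<0$, and shrink $X$ so that $X\times\{y_1\}$ lies in the cone. Pulling this segment back expresses the preimage of $X$ in $pr_xP$ as a section of $S$ with bounds. The same can be done for $Y$.

Restrict the planar section of $S$ to these two unary relations. Every remaining point shares an axis-parallel line with $P$, so it belongs to $P$. We have obtained exactly the preimage of $C$. By Lemma 2, $\{C\}$ is tame, once $X$ and $Y$ are moved apart.

If $a=0$, the sections of $C$ at $x=0-$ and $x=0+$ are $Y$ and $Y\cap\{y<0\}$. These sites form a switch, by Lemma 3 applied to $1_X$. This contradicts Lemma 4. The case $d=0$ is symmetric.

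If $a,d>0$, then $C=\{x<\theta(y)\}$, where $\theta$ has slope $-c/d$ for $y<0$ and slope $-a/b>-c/d$ for $y>0$. After shrinking $Y$, this contradicts Lemma 6. □

### 5.2. The Arrangement of the Classes

Let $S'$ be a summand of $S$ with at least two classes.

**Lemma 11.** *For some coordinate $x$, the relation $S'$ has at least two $x$-blocks.*

*Proof.* Choose a maximal set $J$ of coordinates such that two different classes $P,P'$ of $S'$ have $J$-projections that meet. Since $S'$ is linked, $J\ne\emptyset$. By the definition of a class, $|J|\le k-2$.

Fix $x_J$ at a generic point of this intersection, and let $T$ be the resulting section of $S$. By maximality, the sections of different classes have disjoint projections on every remaining coordinate. So they lie in different summands of $T$.

Choose $i\notin J$. There are intervals $I,I'$ and a neighbourhood $V$ of the fixed point with $V\times I\subseteq pr_{J\cup\{i\}}P$ and $V\times I'\subseteq pr_{J\cup\{i\}}P'$. By Lemma 7, all pairs of irrational sites in $I\times I'$ are rigid.

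If $S'$ were a single $x_i$-block, Lemma 5 would give $S_s=S_t$ for these pairs. A point of $P$ with $x_i\in I$ could then move to any value in $I'$ and remain in $P$. Thus $pr_{J\cup\{i\}}P$ would also contain $V\times I'$, contradicting maximality. □

**Lemma 12.** *The relation $S'$ is a product.*

*Proof.* Say that a nonempty set $\Delta$ of coordinates *splits* if the following holds. There is a realizable function $T$ of at least two variables, including $x_\Delta$, and there are $r\ge2$ summands of $\operatorname{supp}T$ whose $\Delta$-projections $Z_1,\dots,Z_r$ have union $pr_\Delta S'$.

For the coordinate $x$ of Lemma 11, the set $\{x\}$ splits, with $T(x,x')=\int1_S(x,w)1_S(x',w)\,dw$. Choose a maximal $\Delta$ that splits. It omits some coordinate, since $S'$ is linked.

For a nonempty set $E$ disjoint from $\Delta$, let $F_E(x_\Delta,x_E)$ be the marginal of $1_S$. Let $N_a(E)$ be the support of $\int_{Z_a}F_E\,dx_\Delta$. We apply Lemma 7 to $T$ and $F_E$, bounding any extra variables of $T$ by a large box. It shows that the nonempty sets $N_a(E)$ are pairwise equal or disjoint. Call $E$ *free* if they are all equal. In that case, all rows of $F_E$ over $pr_\Delta S'$ are proportional. We prove by induction that every $E$ is free.

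If a singleton $\{j\}$ were not free, grouping the indices $a$ by $N_a(\{j\})$ would express $pr_{\Delta\cup\{j\}}S'$ as a sum. Its summands are summands of $\operatorname{supp}F_{\{j\}}$. So $\Delta\cup\{j\}$ would split, contradicting maximality.

Now suppose $E$ is free and $E\cup\{j\}$ is not. Put

$$f_a(e,u)=\int_{Z_a}F_{E\cup\{j\}}(x_\Delta,e,u)\,dx_\Delta,\qquad G_a(e,u)=\int_{-\infty}^uf_a(e,u')\,du'.$$

Choose $a,b$ such that $f_a$ and $f_b$ have disjoint supports. Since $\{j\}$ is free, both supports project onto $U=pr_jS'$. Since $E$ is free, $G_a(\cdot,u)$ and $G_b(\cdot,u)$ are not orthogonal at $u=\sup U$. By continuity, the same holds on an interval $I\subseteq U$. Lemma 7, applied with the extra bound $x_j<u$, gives

$$G_a(\cdot,u)=\lambda(u)\,G_b(\cdot,u),\qquad\lambda(u)>0,$$

for all rational $u\in I$.

After shrinking $I$, there are boxes $O_a,O_b$ with $O_a\times I\subseteq\operatorname{supp}f_a$ and $O_b\times I\subseteq\operatorname{supp}f_b$. On $O_a$, the function $G_a$ strictly increases with $u\in I$ while $G_b$ is constant. So $\lambda$ strictly increases. On $O_b$ the roles are reversed, so $\lambda$ strictly decreases. This contradiction completes the induction.

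Finally, take $E$ to be the complement of $\Delta$. The rows of $F_E=1_S$ are indicators, so proportional nonzero rows are equal. Hence $S'=pr_\Delta S'\times pr_ES'$. □

**Theorem 1.** *If a language $\Gamma$ is not decomposable, then $\mathrm{Vol}(\Gamma)$ is #BIS-hard.*

*Proof.* We show by induction on the arity that every bounded relation $S$ of every tame language is decomposable. Unary relations are gap-convex. For larger arity, consider a summand of $S$. If it has one class, it is gap-convex by Lemma 10. Otherwise it is a product by Lemma 12. Each factor is a section of $S$, obtained by fixing the other factor at a generic point. So the factors are decomposable, by Lemma 2 and induction.

By Lemma 2 again, all solution spaces of a tame language are decomposable. □

## 6. Volume Estimation for Decomposable Languages

In this section, $\Gamma$ is decomposable. Each solution space then has a decomposition, but we must find one in polynomial time. We derive three properties of the relations of $\Gamma$ and then give the algorithm.

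### 6.1. Decomposition Trees

Let $\mathcal D$ be the family of relations that are unions of increasing sequences of projections of solution spaces. It contains $\Gamma$ and the rational intervals, and it is closed under conjunction and projection. For a relation $S$ with summands $S_a$, put

$$S^\circ=\bigcup_a\prod_i pr_iS_a.$$

**Lemma 13.** *Every $S\in\mathcal D$ is decomposable. If its arity is at least two, then its summands and $S^\circ$ belong to $\mathcal D$.*

*Proof.* We may assume the arity is at least two. Write $S=\bigcup_mS^m$ as in the definition. Consider the pairs $(z,z')$ joined in $S^m$ by $m$ rounds of steps, where the $i$-th step of a round keeps only coordinate $i$ fixed. These pairs form projections of solution spaces, increasing with $m$. By Lemma 1, their union is $\bigcup_aS_a\times S_a$. So this relation is in $\mathcal D$. Conjunction, bounds and projection then give each $S_a$ and $S^\circ$.

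We prove decomposability by induction on the arity, and may assume $S$ is linked. Let $Z_m$ be the summand of $S^m$ that contains a fixed small box. These sets increase, and by Lemma 1 their union is $S$. By (D1), each is a product or gap-convex. If infinitely many are products, then infinitely many use the same partition. In that case $S$ is the product of two of its projections, and induction applies.

Otherwise $Z_m$ is gap-convex for all large $m$. Let $\gamma_m$ and $\gamma$ close the gaps of $Z_m$ and $S$. Then $\gamma_m\to\gamma$ locally uniformly. For a continuous $f$ of compact support,

$$\int_{\gamma_m(Z_m)}f=\int_{Z_m}f\circ\gamma_m\longrightarrow\int_Sf\circ\gamma=\int_{\gamma(S)}f.$$

Here the integrands eventually vanish outside a fixed bounded set, because each coordinate of $\gamma$ is unbounded in every direction in which that projection of $S$ is unbounded. Weak convergence of indicators to an indicator implies local $L^1$ convergence. A local $L^1$ limit of convex sets is convex. So $S$ is gap-convex. □

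Fix a *decomposition tree* for each relation of $\Gamma$. A gap-convex relation is a *leaf*. A relation that is not linked is a *sum node*, whose children are its summands. Any other relation is a *product node*, whose children are two factors. All nodes belong to $\mathcal D$. We also count the one-dimensional projections of leaves as leaves.

The ends of these projections divide $\mathbb R$ into finitely many open intervals, called *cells*. Every one-dimensional projection of a node is a union of cells.

### 6.2. Three Compatibility Properties

The first property says that different leaves agree on how to close a gap.

**Lemma 14.** *Let $L$ be a leaf, and let $D_i\subseteq pr_iL$ be unary relations in $\mathcal D$. Then the image of $L\cap\prod_iD_i$ under $(\gamma_{D_1},\dots,\gamma_{D_k})$ is convex.*

*Proof.* The unary case is immediate. Otherwise we restrict one coordinate $x$ at a time, to a set $D$. Work in the current closed-up coordinates, in which the current relation $L(x,w)$ is open and convex. A gap of $D$ that reaches an end of $pr_xL$ only truncates $L$. So consider a gap $(c,c')$ with both ends inside $pr_xL$. We claim that $L_c=L_{c'}$.

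View $L$ as a bipartite graph between values of $x$ and values of $w$. Let $L^{(j)}(x,y)$ say that there is a walk of length $j$ from $x$ to $y$. This relation is open and convex, and its preimage in the original coordinates is in $\mathcal D$.

Suppose the sections $L^{(j)}_c$ and $L^{(j)}_{c'}$ intersect. Restrict $x$ to $D\cap(c-\eta,c'+\eta)$ for a small $\eta$. The resulting relation has one class, so it is gap-convex by Lemma 13 and (D2). Its only gap is $(c,c')$. The sections of a convex set vary continuously in the interior of its projection, so $L^{(j)}_c=L^{(j)}_{c'}$.

The sets of $x$-values connected by walks are open, and they partition the interval $pr_xL$. Hence $c'\in L^{(j)}_c$ for some power of two $j\ge2$. Then the two sections of $L^{(j/2)}$ intersect, so they are equal. If $j/2$ is even, it follows that $c'\in L^{(j/2)}_{c'}=L^{(j/2)}_c$. Repeated halving proves the claim.

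In each direction, the support function of $L_x$ is concave in $x$ or identically infinite. It takes equal values at $c$ and $c'$. So it is nondecreasing before $c$ and nonincreasing after $c'$, and it remains concave when $(c,c')$ is deleted. Closing the gap therefore preserves convexity. □

The second property says that a leaf cannot depend on a variable which still has a choice between summands.

**Lemma 15.** *Let $L(x,w)$ be a leaf of arity at least two, and let $x$ also be an argument of a sum node $Q$. If $D=pr_xL\cap pr_xQ$ meets the projections of two children of $Q$, then $L_x$ is constant for $x\in D$.*

*Proof.* By Lemma 14, $L'=L\cap\{x\in D\}$ is gap-convex. Let $y$ be a fresh variable for another argument of $Q$, and put

$$M=\{(x,y,w):(x,y)\in pr_{x,y}Q^\circ,\ (x,w)\in L'\}\in\mathcal D.$$

Its projection on $(x,y)$ is a sum. Let $w'$ be any nonempty subtuple of $w$. The relation $pr_{x,y,w'}M$ is not gap-convex, since it projects onto a sum. It is linked, since it projects onto the gap-convex relation $pr_{x,w'}L'$. By (D1) it is a product, and $x,y$ lie in the same factor.

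Starting from $w'=w$, pass repeatedly to the factor that contains $x$ and $y$. This gives $M=pr_{x,y}M\times pr_wM$. Hence $L'=D\times pr_wM$. □

The third property provides a case split. A **consistent tree** is a finite tree in which variable vertices alternate with constraint vertices, with at least one constraint vertex, and with the following data.

- A variable vertex $x$ carries a nonempty set $D_x$ of cells.
- A constraint vertex carries a sum node and at least two of its children, called *live*. Its edges are assigned to distinct arguments of the node.
- If an edge assigns $x$ to argument $i$, then each cell of $D_x$ lies in the $i$-th projection of a live child, and each such projection contains a cell of $D_x$.

The **label graph** has a vertex for each cell of each $D_x$ and for each live child of each constraint vertex. Along every tree edge, it joins each cell to the child whose projection contains it. Every component of the label graph has a vertex over each vertex of the tree.

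**Lemma 16.** *The label graph of a consistent tree is disconnected.*

*Proof.* Attach a fresh variable to each unused argument, with all cells of the live children. This does not affect connectivity. Let $X\in\mathcal D$ be the conjunction of the relations $Q^\circ$ at the constraint vertices. It is a decomposable finite union of boxes.

A gap-convex finite union of boxes is a product of unary relations. So $X$ is built from unary relations by sums and products. The same then holds for $X'=X\cap\prod_xD_x$.

By consistency, any allowed choice at one constraint extends over the tree. Hence the projection of $X'$ on each constraint is a sum, with one summand for each live child. If $X'$ were a product, its partition would separate the variables of some constraint, and that projection would be linked. So $X'$ is a sum of two relations. Each live child belongs to one of the two, together with its cells. This disconnects the label graph. □

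### 6.3. The Algorithm

A *state* consists of variables with bounds, and constraints that apply tree nodes to variables. A sum constraint has a set of live children, initially all of them, and stands for their union. A leaf constraint may have constants in some arguments. We use one fixed rational constant from each cell. We represent each leaf by its open convex image, so that substituting constants is unambiguous.

The *range* of a leaf constraint at $x$ is the projection of the whole leaf. The range of a sum constraint is the union of the projections of its live children. The *domain* $D_x$ is the intersection of all ranges at $x$, or $\mathbb R$ if there are none. It does not involve the bounds.

For a connected state $B$ with only leaf constraints, let $P_B$ be the image of its solution space under the maps $\gamma_{D_x}$. Algorithm 1 returns an expression in the volumes of such sets.

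**Algorithm 1** Reduction of a Formula to Polytopes

```
 1: function Decompose(state)
 2:   repeat
 3:     replace product nodes by their children, and each sum
          constraint with one live child by that child
 4:     delete live children whose projection at some x misses D_x
 5:     if some D_x is empty then return 0
 6:   until nothing changes
 7:   for each x in both a sum constraint and a leaf L of arity ≥ 2 do
 8:     replace x in L by a constant of D_x, and add x ∈ pr_x L
 9:   if a constraint without variables is false then return 0
10:   for each connected component B of the state do
11:     if B has no sum constraint then e_B ← vol(P_B)
12:     else
13:       take a spanning tree of the incidence graph of the
            variables and sum constraints of B
14:       for each component Λ of its label graph do
15:         B_Λ ← B with only the live children in Λ
16:       e_B ← Σ_Λ Decompose(B_Λ)
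17:   return Π_B e_B
```

**Theorem 2.** *Let $\Gamma$ be a fixed decomposable language. For a formula with $n$ variables, Algorithm 1 runs in polynomial time. It expresses the volume by sums and products of volumes of explicitly given rational polytopes, of total dimension $O(n)$. Consequently, $\mathrm{Vol}(\Gamma)$ has an FPRAS.*

*Proof.* Lines 2–6 preserve the solution space. Afterwards, every sum constraint has at least two live children, and each of them meets every domain of that constraint. So line 8 preserves the solution space by Lemma 15. That lemma gives equality of open convex sections, so it also applies when other arguments are constants. The domains do not change in line 8.

In line 11, each $D_x$ is an intersection of projections of leaves. By Lemma 14, each constraint becomes a convex polyhedron, taken from a finite list that depends only on $\Gamma$. For an argument holding a constant, we use the whole projection of the leaf in that lemma and then substitute. The bounds become intervals. So $P_B$ is an explicit polytope with the same volume as the solution space of $B$.

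In line 13, all constraints of $B$ other than sums are unary, by line 8 and connectivity. So the spanning tree exists, and it is a consistent tree. A solution selects a cell for each variable and a child for each sum constraint. These choices all lie in one component $\Lambda$. Hence the solution space is the union of those of the $B_\Lambda$, and every variable has disjoint domains in different branches. This proves correctness.

By Lemma 16, there are at least two branches, and each contains a live child of every sum constraint. So every sum constraint loses a child in every branch. The recursion depth is therefore bounded by the size of the largest decomposition tree.

Let $q$ be the number of cells. Since domains in different branches are disjoint, each variable occurs in at most $q$ calls at each depth, and in at most $q$ polytopes. This gives the bounds on time and dimension.

Finally, we recognize polytopes of volume zero by linear programming. We estimate the others by [11], within a factor $e^{\pm\epsilon/n}$ and with failure probability $1/(4qn)$ each. Every monomial of the expression has at most $n$ factors, so the result is within $e^{\pm\epsilon}$. □

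## 7. The Classification

### 7.1. Estimating the Volume

**Theorem 3.** *Let $\Gamma$ be a finite language. If $\Gamma$ is decomposable, then $\mathrm{Vol}(\Gamma)$ has an FPRAS. Otherwise it is #BIS-hard. Whether $\Gamma$ is decomposable is decidable.*

*Proof.* By Theorems 1 and 2, only decidability remains. A decomposable language satisfies the following conditions.

1. Each of its relations is decomposable.
2. The conclusion of Lemma 14 holds whenever the $D_i$ are intersections of projections of leaves.
3. The conclusion of Lemma 15 holds.
4. The conclusion of Lemma 16 holds.

The analysis of Algorithm 1 uses only these conditions, and it exhibits a decomposition of every solution space. So they are also sufficient.

Conditions 1–3 reduce to finitely many tests on explicit unions of polyhedra. We compute summands and projections, and test equality and convexity. These tests are decidable by quantifier elimination over the reals.

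For condition 4, root the tree. Record the data at its root, the arguments already used there, and the partition of its cells or live children into components of the label graph. There are finitely many records. When one rooted tree is attached to the root of another, the new record is determined by the two old records and the new edge. We can thus generate all attainable records from those of single vertices, recording also whether a constraint vertex is present. Condition 4 holds exactly when no record with a constraint vertex has a partition with only one part. □

The criterion is simplest when variables can be compared.

**Corollary 1.** *Suppose $\Gamma$ contains the relation $x<y$. If every relation of $\Gamma$ is convex, under the conventions of Section 2.1, then $\mathrm{Vol}(\Gamma)$ has an FPRAS. Otherwise it is #BIS-hard.*

*Proof.* Convex relations give convex solution spaces. Conversely, let $\Gamma$ be decomposable, and consider the leaf $L=\{x<y\}$. Its sections are pairwise different, so Lemma 15 excludes sum nodes. Closing a gap in $x$ would create a jump in the boundary of $L$, so Lemma 14 excludes gaps in the projections of leaves. Each relation is therefore a product of convex sets. □

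### 7.2. Computing the Volume

**Theorem 4.** *Let $\Gamma$ be a finite language. If it is decomposable and each of its relations is a finite union of boxes, then the volume can be computed exactly in polynomial time. Otherwise it is #P-hard to compute the volume within absolute error $2^{-N}$, with $N$ given in unary.*

*Proof.* In the first case, all polytopes of Theorem 2 are boxes. For hardness, note that the reductions of Lemma 2 also work for exponentially small absolute error.

Suppose some relation is not a finite union of boxes. Then it has a facet whose normal has at least two nonzero entries. Fix all but two such coordinates near a generic point of the facet. With suitable bounds, we obtain a rectangle cut along a diagonal. Up to an affine change of each coordinate, this is $\{0<x<y<1\}$. Apply it to the edges of a bipartite graph with $n$ vertices. The volume is a known factor times $e/n!$, where $e$ counts the linear extensions of the corresponding poset of height two. Computing $e$ is #P-hard [9].

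Now suppose all relations are finite unions of boxes, but $\Gamma$ is not decomposable. Repeat Sections 4 and 5 with "tame" meaning that the present problem is not #P-hard. All realizable functions are now constant on the boxes of a finite grid. Lemma 6 is never invoked, and only Case 1 of Lemma 3 occurs. In Lemma 4, the matrix $H$ and the required parameters $\lambda_v$ are rational, and (3) holds exactly. The integer part of its sum is the number of independent sets, which is #P-hard to compute [20]. The remaining proofs use tameness only through these lemmas and Lemma 2. □

### 7.3. Examples

Table 1 lists some small languages. In the first, closing the gap $(-1,1)$ makes every solution space convex. In the second, a connected formula has a positive part and a negative part, each a polytope. The third relation, restricted to $(-1,1)\times(0,1)$, has one class and is not gap-convex. The fourth language is covered by Corollary 1. In the fifth, each relation alone is tractable, but composing them gives an L-shaped projection.

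Table 1: Examples of the classification

| Language | Volume estimation |
|---|---|
| $\{1<\lvert x\rvert<y\}$ | FPRAS |
| $\{0<x<y\ \text{ OR }\ y<x<0\}$ | FPRAS |
| $\{0<y<\lvert x\rvert\}$ | #BIS-hard |
| $\{x<y,\ \ \lvert x\rvert>1\}$ | #BIS-hard |
| $\{x>0\Leftrightarrow y>0,\ \ x>1\Leftrightarrow y>1\}$ | #BIS-hard |

## 8. Concluding Remarks

We have classified the computation and the estimation of the volume for every finite SMT(LRA) language with variable bounds in the input. Unless #BIS has an FPRAS, polytope volume estimation accounts for every tractable language, once it is combined with division into independent groups, case splits and the closing of gaps.

The hardness statement cannot be raised to NP-hardness for all languages without doing the same for a vertex-weighted form of #BIS, since that problem is the volume problem of $\{x<0\ \text{OR}\ y>0\}$. We have not determined which of the hard languages are equivalent to #BIS. Our proofs also use real variables with individual bounds. Integer variables, and formulas in which all variables have the same fixed range, are not covered.
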